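# Centrality Maximization with Rademacher Averages, One Sample at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Central sets of nodes in a large graph are usually found by running a greedy algorithm on a random sample, and the quality of the result must then be certified. The algorithm CentRA (Pellegrina, KDD 2023) does this with a data-dependent bound on the estimation error of all sets of at most $k$ nodes. The known proof of the bound uses the contraction principle and three concentration theorems obtained by the entropy method. We give a short, self-contained proof that needs none of them. It checks three inequalities about a single random draw and extends them to the whole sample by Hölder's inequality. All constants are preserved, and one is improved.

**Keywords:** Set Centrality, Rademacher Averages, Concentration Inequalities

## 1 Introduction

Many measures of the importance of a group of nodes count the objects, such as shortest paths or triangles, that the group meets. On large networks these counts are estimated from a sample, and a group is selected greedily from the estimates [11]. Since the group depends on the sample, its certification calls for an error bound that holds for all groups at once.

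Pellegrina [15] gave such a bound, computable from the sample by sorting randomly signed node counts. This result, Theorem 4.4 of [15], is the main theorem behind the algorithm CentRA. Its proof rests on four substantial tools:

- the contraction principle [9];
- a concentration theorem on the hypercube, derived from a logarithmic Sobolev inequality [3, Theorem 5.3];
- the concentration of self-bounding functions [2];
- Bousquet's inequality [4].

The explicit constants matter, since they determine when CentRA stops.

Every random quantity in the theorem is, however, built from maxima of sums of independent terms. If all terms but one are frozen, the frozen ones merely add an offset to each candidate in the maximum. It therefore suffices to understand one term with arbitrary offsets. For the maxima at hand this takes a few lines, because at most two candidates need to be examined at a time.

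**Our contributions.**

- We prove the main theorem of [15] at full strength (Section 4.1 and Appendix A.1). The proof uses only the inequalities of Markov, Jensen and Hölder and elementary bounds on the exponential function. Lemmas A.1 and A.2 replace all four tools above.
- We deduce the guarantee of CentRA (Section 4.2). With a classical chaining estimate, the same lemmas also give the sample complexity bound of [15] (Section 4.3).

## 2 Related Work

We start with sampling methods for centralities. The hyper-edge framework is that of Yoshida [22] and Mahmoody et al. [11]. Monte Carlo Rademacher averages were applied to single nodes in [5, 16] and to sets in [15], which contains the only earlier proof of Theorem 4.4 known to us. To bound the optimum we use a Chernoff bound for one fixed optimal set, as Tang et al. [20] do in influence maximization.

The ideas behind our lemmas have a long history. Proving concentration by tensorizing a one-coordinate exponential inequality is Maurey's method [13]. The closest work is by Samson, who applied it to convex functions [17] and to suprema of sums [18]. Lemma A.1 is an instance of this tensorization, in the dual form of Bobkov and Götze [1]; see [7] for the general theory of weak transport inequalities. We work directly with maxima and offsets, so no transport cost or infimum convolution is needed.

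The conclusion of Lemma A.3 is due to Boucheron, Lugosi and Massart [2], who used the entropy method; see also [21]. Pellegrina [14] observed that supremum deviations are self-bounding up to additive constants, which is the idea behind our shift of $D^+$. The maximizer computed without one coordinate, used in Lemma A.2(b), appears in Klein and Rio [8]. The pair of maximizers in Lemma A.2(c) comes from the usual proof of contraction [9, 19]. Our contribution is the direct one-draw proofs and the resulting short route to the theorem.

## 3 Preliminaries

### 3.1 Set Centralities

Let $V$ be the finite node set of a graph and $\mathfrak H$ a finite family of subsets of $V$, called hyper-edges. Fix $k\ge1$. Throughout, $S$ ranges over the subsets of $V$ of size at most $k$, including $\emptyset$. Let $\mathcal H=(h_1,\dots,h_m)$ be drawn independently and uniformly from $\mathfrak H$, and define
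$$
f_S(h)=\min\{1,|S\cap h|\},\qquad C(S)=\mathbb E f_S(h_1),\qquad C_{\mathcal H}(S)=\frac1m\sum_{s=1}^m f_S(h_s).
$$
Fix a maximizer $S^*$ of the centrality $C$, and put $p=C(S^*)$. The *supremum deviation* is $D=\max\{D^+,D^-\}$, where
$$
D^{\pm}=\max_S\ \pm\bigl(C_{\mathcal H}(S)-C(S)\bigr).
$$

The greedy set $\hat S$ is built by adding, $k$ times, a node that increases $C_{\mathcal H}$ the most. When the current set is $S$, some node of $S^*$ gains at least $(C_{\mathcal H}(S^*)-C_{\mathcal H}(S))/k$. As $(1-1/k)^k\le 1/e$, we get the familiar guarantee
$$
C_{\mathcal H}(\hat S)\ge\gamma\, C_{\mathcal H}(S^*),\qquad \gamma=1-1/e. \tag{1}
$$

### 3.2 Rademacher Averages

All variables denoted by $\sigma$ are independent uniform signs, independent of $\mathcal H$. The *empirical Rademacher average* and its mean are
$$
\hat R=\mathbb E_\sigma\max_S\frac1m\sum_s\sigma_sf_S(h_s),\qquad \rho=\mathbb E\hat R .
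$$
We recall the symmetrization argument. Take an independent copy $(h'_s)$ of the sample. Jensen's inequality, followed by random swaps of $h_s$ and $h_s'$, gives
$$
\mathbb ED^\pm\le\mathbb E\max_S\frac1m\sum_s\sigma_s\bigl(f_S(h_s)-f_S(h_s')\bigr)\le2\rho. \tag{2}
$$

In place of $\hat R$, CentRA computes the *approximate Monte Carlo average* $A$ over $t\ge1$ trials, together with a variance proxy $\tilde w$:
$$
A=\frac1{tm}\sum_{j=1}^tY_j,\qquad Y_j=\max_S\sum_s\sigma_{js}|S\cap h_s|,\qquad
\tilde w=\frac{\max_s|h_s|}{m}\,\max_S\sum_s|S\cap h_s| .
$$
These are the quantities $\tilde{\mathsf R}^t_m(\mathcal F,\mathcal H,\sigma)$ and $\tilde w_{\mathcal F}(\mathcal H)$ of [15]. Since $S=\emptyset$ is allowed, $\hat R$ and $A$ are nonnegative.

## 4 Centrality Maximization, One Sample at a Time

Section 4.1 states the deviation bound, and Sections 4.2 and 4.3 give the algorithmic consequences. The proofs are in the Appendix.

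### 4.1 Bounding the Supremum Deviation

For $\ell>0$, define the increasing function
$$
\psi(x)=x+\ell+\sqrt{\ell^2+2\ell x},\qquad x\ge0.
$$
The theorem combines five estimates. The first relates the Rademacher average to its computable substitute.

**Lemma 4.1.** *For every fixed $\mathcal H$, with probability at least $1-e^{-m\ell}$ over the signs, $\hat R\le A+\sqrt{4\tilde w\ell/t}$.*

The next two bound the unknown parameters $p$ and $\rho$ from the sample.

**Lemma 4.2.** *Each of the following holds with probability at least $1-e^{-m\ell}$:*
$$
p\le\psi\bigl(C_{\mathcal H}(S^*)\bigr),\qquad \rho\le\psi(\hat R).
$$

The last two bound the deviations in terms of these parameters.

**Lemma 4.3.** *Each of the following holds with probability at least $1-e^{-m\ell}$:*
$$
D^+\le2\rho+\sqrt{2\ell(p+2\rho)}+\ell/3,\qquad D^-\le2\rho+\sqrt{2\ell p}.
$$

We can now state the main result.

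**Theorem 4.4** ([15, Theorem 4.4])**.** *For $\delta\in(0,1)$, let $\ell=\ln(5/\delta)/m$ and*
$$
\nu=\psi\bigl(C_{\mathcal H}(\hat S)/\gamma\bigr),\qquad
R=\psi\Bigl(A+\sqrt{4\tilde w\ell/t}\Bigr),\qquad
\eta=2R+\sqrt{2\ell(\nu+4R)}+\frac\ell3 .
$$
*With probability at least $1-\delta$ over the sample and the signs, $D\le\eta$ and $p\le\nu$.*

The proof shows that $\nu+4R$ may be replaced by $\nu+2R$. It also explains why Bousquet's inequality is unnecessary: $\eta$ involves the variances of the $f_S$ only through their upper bound $p$, and for nonnegative functions this parameter is much easier to reach.

### 4.2 The CentRA Algorithm

Fix $\varepsilon\in(0,\gamma)$ and sample sizes $m_1<m_2<\cdots$. In iteration $i$, CentRA evaluates $\hat S$, $\nu$ and $\eta$ on the first $m_i$ hyper-edges, with $\delta/2^i$ in place of $\delta$. It returns $\hat S$ if
$$
C_{\mathcal H}(\hat S)-\eta\ge(\gamma-\varepsilon)\nu. \tag{3}
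$$
This is line 14 of Algorithm 1 in [15], rearranged using $\xi=\nu-C_{\mathcal H}(\hat S)/\gamma$. We take the sizes $m_i$ to be fixed in advance, as the union bound over iterations in [15] also requires.

**Proposition 4.5.** *The probability that CentRA returns a set with $C(\hat S)<(1-1/e-\varepsilon)\,C(S^*)$ is at most $\delta$.*

### 4.3 Sample Complexity Bounds

Theorem 4.7 of [15] is deduced there from the relative approximation theorem of Li, Long and Srinivasan [10], which has a simplified proof by Csikós and Mustafa [6]. Given Lemma 4.3, only the number $\rho$ remains to be estimated. We do this by the standard packing and chaining argument of Dudley [23], and claim no novelty for that step.

**Theorem 4.6.** *There is an absolute constant $K$ with the following property. Let $p>0$ and $\varepsilon\in(0,\gamma)$, and let the integer $d\ge1$ bound the VC-dimension of $\{f_S\}$ on $\mathfrak H$. If*
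$$
m\ge K\,\frac{d\ln(e/p)+\ln(1/\delta)}{\varepsilon^2p},
$$
*then $C(\hat S)\ge(1-1/e-\varepsilon)p$ with probability at least $1-\delta$.*

We write $\ln(e/p)$ for the $\log(1/p)$ of [15], following the convention that a logarithm in an asymptotic bound is at least a constant.

## 5 Conclusions

We derived the data-dependent guarantee of CentRA from three one-draw inequalities and a rule for adding them. The proof treats the two signs of the deviation separately and gives a smaller bound for $D^-$. It would be interesting to measure how many samples this asymmetry and the improved constant save in practice.

## A Appendix

### A.1 Proofs of Section 4.1

We begin with the tools. All random variables take finitely many values. Vectors are indexed by a finite set $I$, operations on them act coordinatewise, and $\max z$ is the largest coordinate of $z$. For random vectors $u,v$ and $\lambda\in\mathbb R$, write $u\preceq_\lambda v$ if
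$$
\ln\mathbb E\,e^{\lambda\max(c+u)}\le\lambda\,\mathbb E\max(c+v)\qquad\text{for every offset }c\in\mathbb R^I .
$$

**Lemma A.1.** *If the pairs $(u_s,v_s)$ are independent and $u_s\preceq_\lambda v_s$ for each $s$, then $\sum_su_s\preceq_\lambda\sum_sv_s$.*

*Proof.* By induction, it suffices to treat two pairs. We have
$$
\begin{aligned}
\ln\mathbb E\,e^{\lambda\max(c+u_1+u_2)}
&\le\ln\mathbb E_{u_2}\,e^{\lambda\mathbb E_{v_1}\max(c+v_1+u_2)}\\
&\le\mathbb E_{v_1}\ln\mathbb E_{u_2}\,e^{\lambda\max(c+v_1+u_2)}
\le\lambda\,\mathbb E\max(c+v_1+v_2).
\end{aligned}
$$
The first and last steps use the hypothesis with offsets $c+u_2$ and $c+v_1$. The middle step is Hölder's inequality, that is, the convexity of $F\mapsto\ln\mathbb Ee^F$. ∎

**Lemma A.2.**

(a) *If $u\in[0,1]^I$, $\lambda\ne0$ and $\kappa=(e^\lambda-1)/\lambda$, then $u\preceq_\lambda\kappa u$.*

(b) *If $u\in[0,1]^I$, $\mathbb Eu_i\le p$ for all $i$, and $\lambda>0$, then $-u\preceq_\lambda-u+\lambda p/2$.*

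(c) *If $x\in[0,\infty)^I$ is fixed, $y=\min\{1,x\}$, $\sigma$ is one uniform sign, and $\lambda>0$, then $\sigma x+\lambda x^2\preceq_{-\lambda}\sigma y$.*

*Proof.* Adding a constant to $c$ changes both sides of the defining inequality equally, so assume $\max c=0$.

(a) The variable $U=\max(c+u)$ lies in $[0,1]$, so $e^{\lambda U}-1\le\lambda\kappa U$ by convexity. Using $\ln z\le z-1$ and $\kappa>0$,
$$
\ln\mathbb Ee^{\lambda U}\le\lambda\kappa\,\mathbb EU=\lambda\,\mathbb E\max(\kappa c+\kappa u)\le\lambda\,\mathbb E\max(c+\kappa u).
$$
The last step holds because $c\le0$ and $\kappa-1$ has the sign of $\lambda$.

(b) Choose $i$ with $c_i=0$. Then $U=\max(c-u)$ lies in $[-u_i,0]$, so $\mathbb EU^2\le p$. Since $e^z\le1+z+z^2/2$ for $z\le0$, we get $\ln\mathbb Ee^{\lambda U}\le\lambda\,\mathbb EU+\lambda^2p/2$.

(c) Take a maximizer of $c+y$ and a maximizer of $c-y$. Call them $i$ and $j$, in the order that makes $x_i\ge x_j$. Since $|y_i-y_j|\le x_i-x_j$,
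$$
M:=\mathbb E\max(c+\sigma y)\le\tfrac12(c_i+x_i)+\tfrac12(c_j-x_j).
$$
Keep only these two coordinates and write, for $\sigma=\pm1$,
$$
\max_{r\in\{i,j\}}\bigl(c_r+\sigma x_r+\lambda x_r^2\bigr)=\alpha+\sigma\beta .
$$
Flipping $\sigma$ changes the left side by at most $2x_i$, so $|\beta|\le x_i$. Choosing $r=i$ when $\sigma=1$ and $r=j$ when $\sigma=-1$ shows that $\alpha\ge M+\lambda x_i^2/2$. As $\cosh z\le e^{z^2/2}$,
$$
\ln\mathbb E\,e^{-\lambda\max(c+\sigma x+\lambda x^2)}\le-\lambda\alpha+\ln\cosh(\lambda\beta)\le-\lambda\alpha+\lambda^2x_i^2/2\le-\lambda M.\qquad∎
$$

We pass from exponential moments to tails in the usual way. Let $a,b\ge0$, and suppose that $\ln\mathbb Ee^{\lambda W}\le \frac{b\lambda^2}{2(1-a\lambda)}$ for all $\lambda>0$ with $a\lambda<1$. Then
$$
\Pr\bigl(W>\sqrt{2bm\ell}+am\ell\bigr)\le e^{-m\ell}. \tag{4}
$$
This is Markov's inequality for $e^{\lambda W}$ with $1/\lambda=a+\sqrt{b/(2m\ell)}$. The case $b=0$ follows by taking a limit.

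**Lemma A.3.** *Let $u_1,\dots,u_m\in[0,1]^I$ be independent, let $c\ge0$, and put $Z=\frac1m\max(c+\sum_su_s)$. Each of the following holds with probability at least $1-e^{-m\ell}$:*
$$
Z\le\mathbb EZ+\sqrt{2\ell\,\mathbb EZ}+\ell/3,\qquad \mathbb EZ\le\psi(Z).
$$

*Proof.* By Lemmas A.1 and A.2(a), for $\lambda\neq0$,
$$
\ln\mathbb Ee^{\lambda mZ}\le\lambda\,\mathbb E\max\Bigl(c+\kappa\sum_su_s\Bigr)\le\lambda\kappa\, m\,\mathbb EZ ,
$$
where we now use $c\ge0$ and the sign of $\kappa-1$. Thus $\ln\mathbb Ee^{\lambda m(Z-\mathbb EZ)}\le(e^\lambda-1-\lambda)\,m\,\mathbb EZ$.

The factor $e^\lambda-1-\lambda$ is at most $\frac{\lambda^2}{2(1-\lambda/3)}$ for $0<\lambda<3$, and at most $\lambda^2/2$ for $\lambda<0$. Applying (4) to $W=\pm m(Z-\mathbb EZ)$ gives the first claim and the bound $\mathbb EZ\le Z+\sqrt{2\ell\,\mathbb EZ}$. Solving the latter for $\mathbb EZ$ gives the second claim. ∎

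We now apply these tools to the five estimates.

*Proof of Lemma 4.1.* Fix $\mathcal H$ and let $x_s=(|S\cap h_s|)_S$. Then $\min\{1,x_s\}=(f_S(h_s))_S$, and every coordinate of $\sum_sx_s^2$ is at most $m\tilde w$. For each trial $j$ and each $\lambda>0$, Lemmas A.1 and A.2(c) with zero offset give
$$
\ln\mathbb E\,e^{-\lambda(Y_j+\lambda m\tilde w)}\le\ln\mathbb E\,e^{-\lambda\max\sum_s(\sigma_{js}x_s+\lambda x_s^2)}\le-\lambda m\hat R .
$$
The trials are independent, so $W=tm(\hat R-A)$ satisfies $\ln\mathbb Ee^{\lambda W}\le\lambda^2tm\tilde w$. Apply (4) with $a=0$ and $b=2tm\tilde w$. ∎

*Proof of Lemma 4.2.* The first claim is Lemma A.3 for $Z=C_{\mathcal H}(S^*)$, with a single index.

For the second, let $\tau$ range over all maps from $\{-1,1\}^m$ to sets of at most $k$ nodes. Put $g_{\tau,s}(h)=\mathbb E_\sigma[\sigma_sf_{\tau(\sigma)}(h)]\in[-1,1]$, so that $m\hat R=\max_\tau\sum_sg_{\tau,s}(h_s)$. For every $\tau$ and every $J\subseteq\{1,\dots,m\}$, Jensen's inequality in the signs outside $J$ gives
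$$
\sum_{s\in J}g_{\tau,s}(h_s)\le\mathbb E_\sigma\max_S\sum_{s\in J}\sigma_sf_S(h_s)\le m\hat R .
$$
Hence negative terms can be dropped: $m\hat R=\max_\tau\sum_s\max\{0,g_{\tau,s}(h_s)\}$. So Lemma A.3 applies to $Z=\hat R$. ∎

*Proof of Lemma 4.3.* Let $u_s=(f_S(h_s))_S$. With the nonnegative offsets $c_S=m(p-C(S))$, we have $p+D^+=\frac1m\max(c+\sum_su_s)$. Lemma A.3 and (2) give the bound on $D^+$.

With the offsets $c_S=mC(S)$, we have $mD^-=\max(c-\sum_su_s)$. Lemmas A.1 and A.2(b) give $\ln\mathbb Ee^{\lambda m(D^--\mathbb ED^-)}\le\lambda^2mp/2$ for $\lambda>0$. The bound on $D^-$ follows from (4) and (2). ∎

*Proof of Theorem 4.4.* Since $e^{-m\ell}=\delta/5$, the five estimates of Lemmas 4.1–4.3 hold together with probability at least $1-\delta$. On this event, Lemmas 4.1 and 4.2, inequality (1) and the monotonicity of $\psi$ give $p\le\nu$ and $\rho\le R$. Lemma 4.3 then gives
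$$
D\le2R+\sqrt{2\ell(\nu+2R)}+\ell/3\le\eta.\qquad∎
$$

### A.2 Proofs of Section 4.2

*Proof of Proposition 4.5.* With probability at least $1-\sum_{i\ge1}\delta/2^i=1-\delta$, the conclusions of Theorem 4.4 hold in every iteration. On this event, (3) implies
$$
C(\hat S)\ge C_{\mathcal H}(\hat S)-\eta\ge(\gamma-\varepsilon)\nu\ge(\gamma-\varepsilon)p.\qquad∎
$$

### A.3 Proofs of Section 4.3

Two textbook facts are used here, and only here.

- *The Sauer–Shelah lemma* [19]: a class of VC-dimension at most $d$ has at most $(er/d)^d$ traces on $r\ge d$ points.
- *Massart's lemma* [12]: for $N$ vectors $z\in\mathbb R^m$ with $\|z\|_2^2\le B$, we have $\mathbb E\max_z\sum_s\sigma_sz_s\le\sqrt{2B\ln N}$.

*Proof of Theorem 4.6.* Fix $\mathcal H$. Define the distance between $S$ and $T$ as the fraction of indices $s$ with $f_S(h_s)\ne f_T(h_s)$.

Suppose that $N$ sets have pairwise distances greater than $\alpha\in(0,1]$. A list of $r=\max\{d,\lceil2\ln N/\alpha\rceil\}$ random indices fails to distinguish a given pair with probability at most $e^{-\alpha r}\le N^{-2}$. So some list distinguishes all pairs, and $N\le(er/d)^d$. For $z=(\ln N)/d$ this yields
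$$
z\le1+\ln(1+2z/\alpha)\le\ln(4/\alpha)+\alpha/4+z/2 .
$$
Hence $\ln N\le2d\ln(6/\alpha)$.

Put $q=\min\{1,p+D^+\}$. Then $q\ge p$, and every $S$ is within distance $q$ of $\emptyset$. Let $\mathcal N_0=\{\emptyset\}$. For $j\ge1$, let $\mathcal N_j$ be a maximal family with pairwise distances greater than $q4^{-j}$, and link each of its members to a member of $\mathcal N_{j-1}$ within distance $q4^{1-j}$. For large $j$, the family $\mathcal N_j$ represents every vector $(f_S(h_s))_s$. Each such vector is therefore a sum of differences along links, one per level. Massart's lemma at each level gives
$$
\hat R\le\sum_{j\ge1}\sqrt{\frac{2q4^{1-j}\cdot2d\ln(6\cdot4^j/p)}{m}}\le K_1\sqrt{\frac{qd\ln(e/p)}m}
$$
for an absolute constant $K_1$.

By (2), $\mathbb Eq\le p+2\rho$. Let $\theta=K_1\varepsilon/\sqrt K$, which is at most $1/2$ for large $K$. Jensen's inequality and the assumption on $m$ give $\rho\le\theta\sqrt{p(p+2\rho)}\le\theta(p+\rho)$, so $\rho\le2\theta p$.

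Now apply Lemma 4.3 with $\ell=\ln(2/\delta)/m\le\varepsilon^2p/K$. For large $K$, it shows that $D\le\varepsilon p/2$ with probability at least $1-\delta$. On that event, (1) gives $C(\hat S)\ge\gamma(p-D)-D\ge(\gamma-\varepsilon)p$. ∎
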